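# How far is the covariate bandit from a stopping problem?

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* One-armed bandits, covariates, stopping rules, logit transformation, comparison of experiments.

## SUMMARY

Each of $n$ subjects is to receive one of two Bernoulli arms, one known and one unknown. As in Clayton (1987), the chance of success is a transformation of the sum of an arm parameter and the subject's covariate. An optimal strategy may leave the unknown arm and later return to it. We ask how many successes are lost by using a stopping rule, which switches arms at most once and never looks at the covariate of the subject about to be treated.

For the logistic transformation the loss is at most $C\log n$ for every prior and every covariate distribution, where $C$ is an absolute constant. This holds even against strategies that see all covariates in advance and choose the order of treatment, and the order $\log n$ is exact. For every other transformation with a positive derivative, the largest loss is of exact order $\sqrt n$. We also show that the logistic bandit has, to within $C\log n$, the Bayes regret of an explicit bandit without covariates.

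## 1. Introduction

In a one-armed bandit problem, subjects are allocated one at a time to a new treatment (arm 1) or a known treatment (arm 2), with the aim of obtaining as many successes as possible. When the subjects are alike, the only thing to decide is when to give up on arm 1 (Bradt, Johnson and Karlin, 1956). We call this the "standard" bandit.

Clayton (1987) introduced a model in which subjects differ through a covariate, and found that it is not a stopping problem. In his Example 2.1, an optimal pull of arm 2 can be followed by an optimal pull of arm 1. This happens although the better arm is the same for every subject. In this paper we determine how much such returns to arm 1 can be worth.

Formally, let the covariates $S_1,\dots,S_n$ be i.i.d. with known distribution $G$. A subject with covariate $s$ has success probabilities
$$\rho(\alpha,s)=F(\alpha+s),\qquad \lambda(s)=F(c+s)$$
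on arms 1 and 2. Responses are independent given $\alpha$ and the covariates, and $X_i$ denotes the response of subject $i$ to arm 1. The constant $c$ is known, and $\alpha$ has prior distribution $R$. By translating $\alpha$ and $s$ we take $c=0$. The transformation $F:\mathbb R\to(0,1)$ is differentiable, with $F'>0$. Clayton's model is the logistic one, $F(x)=e^x/(1+e^x)$.

We compare three classes of procedures, each of which may be randomized.

- A *stopping rule* gives arm 1 to subjects $1,\dots,K$ and arm 2 to the rest. Whether $K=k$ is decided from $(S_i,X_i)$, $i\le k$.
- A *strategy* chooses an arm for each subject in turn, using the past and the current covariate.
- A *scheduling strategy* sees $S_1,\dots,S_n$ at the outset. At each stage it chooses an untreated subject and an arm, using the responses so far.

Let $W_n^-\le W_n\le W_n^+$ be the maximal expected numbers of successes in these classes. Allowing a stopping rule to see the current covariate would add at most 1 to $W_n^-$, since the switch can be postponed by one subject. Our main object is
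$$\Gamma_n(F)=\sup_{R,G}\,(W_n-W_n^-).$$

The regret $\operatorname{Reg}(\pi,\alpha)$ of a procedure $\pi$ is the expectation, given $\alpha$, of the sum of $|\rho(\alpha,S_i)-\lambda(S_i)|$ over the subjects who receive the inferior arm. Maximizing expected successes is the same as minimizing the Bayes regret $\int\operatorname{Reg}(\pi,\alpha)\,dR$. We write $B_n(R,G)$ for its minimum over strategies.

We shall prove that
$$(1-o(1))\log n\le\Gamma_n(F)\le C\log n$$
when $F$ is logistic up to location and scale, and that $\Gamma_n(F)$ is of order $\sqrt n$ otherwise. To see why the logistic transformation should be special, take $\alpha$ near 0. A pull of arm 1 puts about $|\alpha|F'(s)$ at stake and yields Fisher information $F'(s)\omega(s)$, where
$$\omega=\frac{F'}{F(1-F)}=(\operatorname{logit}F)'.$$
Thus all subjects supply information at the same price, to first order, exactly when $\operatorname{logit}F$ is linear. The work lies in obtaining a logarithmic error for arbitrary priors, which may depend on $n$ and may spread their mass over many scales.

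We know of no earlier study of $\Gamma_n$. In the covariate bandits of Woodroofe (1979), Sarkar (1991), and Goldenshluger and Zeevi (2009), the better arm varies with the covariate, so stopping rules are not serious competitors. Two other lines of work are closer.

Lai and Robbins (1985) and Graves and Lai (1997) relate regret at a fixed parameter to the cheapest way of buying information. Baek and Farias (2021) show that regret-optimal policies accordingly place the burden of exploration on particular groups. Our lower bounds use these ideas, but fixed-parameter asymptotics do not give an upper bound that is uniform in $R$.

Diffusion approximations go back to Chernoff and Ray (1965); see also Adusumilli (2021), Kuang and Wager (2021), and Zhu, Izzo and Ying (2022). They treat parameters of order $n^{-1/2}$, and convergence on that scale determines regret to within $o(\sqrt n)$. Our comparisons have error $O(\log n)$, with no condition on $R$ or $G$.

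In Section 2 we show that the standard bandit is insensitive to certain perturbations of its observations. In Section 3 we represent the logistic bandit as such a perturbation and obtain the upper bounds. Section 4 treats lower bounds and other transformations, and Section 5 contains some comments.

## 2. The function $\Phi_r$

Throughout Sections 2 and 3, $n\ge2$,
$$L=\log n,\qquad \varepsilon=n^{-2},\qquad I=[-1/3,1/3],$$
and $N$ is an integer with $0\le N\le n/4$. The letter $C$ denotes an absolute constant that may change from line to line. Times $r$ and $t$ are nonnegative multiples of $\varepsilon^2$. For a finite measure $\mu$ on $I$, we write $\mu(f)=\int f\,d\mu$, and $f\mu$ for the measure with density $f$. As usual, $\alpha^\pm=\max(\pm\alpha,0)$.

Consider a walk $M$ that starts at 0 and, every $\varepsilon^2$ units of time, moves by $\pm\varepsilon$ with probabilities $(1\pm\varepsilon\alpha)/2$. For stopping times $\tau\le r$, put
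$$\ell_r(\alpha,\tau)=\alpha^-\tau+\alpha^+(r-\tau)=\alpha^+r-\alpha\tau,\qquad
\Phi_r(\mu)=\min_\tau\int E_\alpha\ell_r(\alpha,\tau)\,d\mu .$$
Apart from a factor $2\varepsilon$, this is the Bayes regret of a standard bandit with $r/\varepsilon^2$ subjects.

As a function of $\mu$, $\Phi_r$ is monotone, concave and positively homogeneous, and it is Lipschitz with constant $r$ in the total variation norm. It is nondecreasing in $r$, as one sees by truncating $\tau$.

For a function $\chi$ of $\alpha$ with $|\chi|\le1$, define
$$J_r(\mu,\chi)=\Phi_r(\mu)-\tfrac12\Phi_r((1+\chi)\mu)-\tfrac12\Phi_r((1-\chi)\mu).$$
This is the value of a free observation that equals $\pm1$ with probabilities $(1\pm\chi(\alpha))/2$. It is nonnegative and convex in $\chi$. We have $\Phi_0=0$ and, for $r>0$,
$$\Phi_r(\mu)=\min\{\,r\mu(\alpha^+),\ \ \varepsilon^2\mu(\alpha^-)+\Phi_{r-\varepsilon^2}(\mu)-J_{r-\varepsilon^2}(\mu,\varepsilon\alpha)\,\}.\tag{2.1}$$

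We first compare free observations. The comparison is in the spirit of Lehmann (1988), and its proof uses the lattice argument of Topkis (1978).

**Lemma 2.1:**

(i) If $|\chi|\le|\varphi|\le1$ and $\alpha\varphi(\alpha)\ge0$ on $I$, then $J_r(\mu,\chi)\le J_r(\mu,\varphi)$.

(ii) If $|\chi(\alpha)|\le\frac43\varepsilon|\alpha|$ on $I$, then $J_r(\mu,\chi)\le3\varepsilon^2\mu(\alpha^-)$.

**Proof:** (i) Let $\tau_\pm$ be optimal for $(1\pm\chi)\mu$. Since $\chi\alpha(\tau_+-\tau_-)\le\varphi\alpha|\tau_+-\tau_-|$, for every $\alpha$ and every path we have
$$(1+\varphi)\ell_r(\alpha,\tau_+\vee\tau_-)+(1-\varphi)\ell_r(\alpha,\tau_+\wedge\tau_-)\le(1+\chi)\ell_r(\alpha,\tau_+)+(1-\chi)\ell_r(\alpha,\tau_-).$$
The maximum and minimum are stopping times, so integration gives (i).

(ii) The majority sign of three steps equals $\pm1$ with probabilities $(1\pm\varphi)/2$, where $\varphi=(3\varepsilon\alpha-\varepsilon^3\alpha^3)/2$. This function has the sign of $\alpha$, and $|\varphi|\ge\frac43\varepsilon|\alpha|$. With horizon $r+3\varepsilon^2$, one may take three steps, retain only their majority sign, and then proceed optimally. Hence
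$$\Phi_r(\mu)\le\Phi_{r+3\varepsilon^2}(\mu)\le3\varepsilon^2\mu(\alpha^-)+\Phi_r(\mu)-J_r(\mu,\varphi).$$
Now apply (i). ////

**Lemma 2.2:** If $|h(\alpha)-\alpha|\le\alpha^2$ on $I$, then for every $D>0$,
$$|J_r(\mu,\varepsilon h)-J_r(\mu,\varepsilon\alpha)|\le9D\varepsilon^2\mu(\alpha^-)+r\,\mu\{|\alpha|>D\}.$$

**Proof:** We may suppose that $D\le1/3$. Let $g=h$ where $|\alpha|\le D$, and $g=\alpha$ elsewhere. By the Lipschitz property, replacing $h$ by $g$ changes $J_r$ by at most the last term. Put $w=3D$ and
$$g_1=\alpha+\frac{g-\alpha}{w},\qquad g_2=\alpha-(1-w)\frac{g-\alpha}{w}.$$
Then $|g_1|,|g_2|\le\frac43|\alpha|$, and
$$g=(1-w)\alpha+wg_1,\qquad \alpha=(1-w)g+wg_2 .$$
By convexity, nonnegativity and Lemma 2.1(ii), neither of $J_r(\mu,\varepsilon g)$ and $J_r(\mu,\varepsilon\alpha)$ exceeds the other by more than $3w\varepsilon^2\mu(\alpha^-)$. ////

**Definition 2.1:** Let $\mathcal F_0$ be generated by data whose distribution is free of $\alpha$, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and the path of $M$ up to time $t$. We call $M$ a *perturbed walk* if $M_0=0$ and, given $\mathcal F_t$ and $\alpha\in I$, the step $\Delta M_t=M_{t+\varepsilon^2}-M_t$ equals $\pm\varepsilon$ with probabilities $(1\pm\varepsilon h_t(\alpha))/2$. Here $h_t$ is an $\mathcal F_t$-measurable function satisfying $|h_t(\alpha)-\alpha|\le\alpha^2$. ////

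For such a walk, let $\sigma$ be the first $t\in(0,N]$ with $|M_t|>5\sqrt{Lt}$, and let $\sigma=\infty$ if there is none.

**Lemma 2.3:** Let $u_t$ be adapted, with $|u_t|\le1$. With $P_\alpha$-probability at least $1-n^{-7}$,
$$\Big|\sum_{t'<t}u_{t'}\big(\Delta M_{t'}-\varepsilon^2h_{t'}(\alpha)\big)\Big|\le5\sqrt{Lt}\quad\text{for all }t\le N.\tag{2.2}$$
Let $A$ be this event for $u\equiv1$. On $A$,
$$\alpha^2(\sigma\wedge N)\le256L,\qquad\text{and }\ \alpha M_\sigma>0\text{ if }\sigma\le N.\tag{2.3}$$

**Proof:** By the Azuma–Hoeffding inequality, (2.2) fails at a given $t$ with probability at most $2n^{-25/2}$. There are at most $n^5/4$ positive times to consider.

The drift $\sum_{t'<t}\varepsilon^2h_{t'}(\alpha)$ has the sign of $\alpha$, which gives the second part of (2.3). Its magnitude is at least $\frac23|\alpha|t$. For $t<\sigma\wedge N$ we therefore have $\frac23|\alpha|t\le10\sqrt{Lt}$, or $\alpha^2t\le225L$. Adding one step gives the first part. ////

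We now replace the steps one at a time, as in Lindeberg's method.

**Proposition 2.1:** Let $M$ be a perturbed walk and let $0<\mu(I)\le2$. Write $E=\int E_\alpha\,d\mu$, and let $\mu_t$ be the posterior distribution of $\alpha$ given $\mathcal F_t$. Let $\tau^*\le N$ be the first $t$ with $\Phi_{N-t}(\mu_t)=(N-t)\mu_t(\alpha^+)$. For a stopping time $\tau\le\sigma\wedge N$, put
$$\Psi(\tau)=E[\alpha^-\tau+\Phi_{N-\tau}(\mu_\tau)].$$
Then $\Psi(\tau)\ge\Phi_N(\mu)-CL$. If also $\tau\le\tau^*$, then $\Psi(\tau)\le\Phi_N(\mu)+CL$.

**Proof:** Write $r=N-t$. By Bayes' formula and homogeneity,
$$\Psi(\tau)-\Phi_N(\mu)=E\sum_{t<\tau}\big[\varepsilon^2\mu_t(\alpha^-)+\Phi_{r-\varepsilon^2}(\mu_t)-J_{r-\varepsilon^2}(\mu_t,\varepsilon h_t)-\Phi_r(\mu_t)\big].$$
If $h_t$ is replaced by $\alpha$, then by (2.1) each term is nonnegative, and it is zero when $t<\tau^*$.

Apply Lemma 2.2 with $D_t=16\sqrt{L/(t+\varepsilon^2)}$. Since $\{t<\tau\}\in\mathcal F_t$, the total error of replacement is at most
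$$9E\Big[\alpha^-\sum_{t<\tau}\varepsilon^2D_t\Big]+N\,E\sum_{t<\tau}1\{|\alpha|>D_t\}.$$
The first sum is at most $32\sqrt{L\tau}$. On $A$, (2.3) gives $|\alpha|\sqrt{L\tau}\le16L$, and it shows that the second sum vanishes. The complement of $A$ contributes at most $Cn^{-7}(\sqrt{Ln}+n^6)\le C$. ////

We also need to know that a slight reweighting of the positive values of $\alpha$ has little effect.

**Proposition 2.2:** If $\mu(I)\le1$, then $\Phi_N((1+15\alpha^+)\mu)\le\Phi_N(\mu)+CL$.

**Proof:** We use the unperturbed walk. Let $\tau$ be optimal for $\mu$, and put $f(\alpha)=\alpha^+E_\alpha(N-\tau)$. It suffices to show that $\mu(\alpha^+f)\le CL$.

For $0<x\le1/3$, let $t_x$ be the first time exceeding $256L/x^2$. Set $\tau_x=N$ if $\sigma\le t_x$ and $M_\sigma>0$, and set $\tau_x=\sigma\wedge N\wedge t_x$ otherwise. This is a stopping time. On $A$, (2.3) shows that $\tau_x=N$ when $\alpha\ge x$, and that $\tau_x\le CL\min(\alpha^{-2},x^{-2})$ when $\alpha<0$.

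Since $\tau\vee\tau_x$ is no better than $\tau$,
$$\int\alpha^+E_\alpha(\tau\vee\tau_x-\tau)\,d\mu\le\int\alpha^-E_\alpha\tau_x\,d\mu .$$
Consequently
$$\int_{\alpha\ge x}f\,d\mu\le2+CL\int_{\alpha<0}|\alpha|\min(\alpha^{-2},x^{-2})\,d\mu .$$
Integrate over $x\in(0,1/3]$. The left side becomes $\mu(\alpha^+f)$, and the result follows from $\int_0^\infty|\alpha|\min(\alpha^{-2},x^{-2})\,dx=2$. ////

## 3. Properties of stopping rules in the logistic model

In this section $F$ is logistic. Put $v=\lambda(1-\lambda)$, $v_i=v(S_i)$, and
$$h(y,\alpha)=\frac{e^\alpha-1}{1+y(e^\alpha-1)},\qquad0\le y\le1 .$$
This function lies between $1-e^{-\alpha}$ and $e^\alpha-1$. Direct calculation gives
$$\rho(\alpha,s)-\lambda(s)=v(s)\,h(\lambda(s),\alpha),\qquad |h(y,\alpha)-\alpha|\le\alpha^2\ \text{ for }\alpha\in I.\tag{3.1}$$

In the next two results we allow any number $m\le n$ of subjects. The first disposes of parameters outside $I$.

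**Lemma 3.1:** For every stopping rule $K$ there is a stopping rule $K'$ such that $\operatorname{Reg}(K',\alpha)\le\operatorname{Reg}(K,\alpha)+CL$ for $\alpha\in I$, and $\operatorname{Reg}(K',\alpha)\le CL$ for $\alpha\notin I$.

**Proof:** Let $Q_k=\sum_{i\le k}(X_i-\lambda(S_i))$. Let $K_1$ be the first $k$ with $Q_k\le-3L$, or $m$ if there is none. For $\alpha<0$, Wald's identity gives
$$\operatorname{Reg}(K_1,\alpha)=-E_\alpha Q_{K_1}\le3L+1.$$
For $\alpha\ge1/3$,
$$E_\alpha(e^{-X/3}\mid S)\le E_{1/3}(e^{-X/3}\mid S)=(1-\lambda+\lambda e^{1/3})^{-1}\le e^{-\lambda/3}.$$
Thus $e^{-Q_k/3}$ is a supermartingale, $P_\alpha(K_1<m)\le1/n$, and $\operatorname{Reg}(K_1,\alpha)\le1$.

Let $K_2$ be the first $k$ at which the likelihood ratio of $-1/6$ to $0$ reaches $n$, or $m$ if there is none. For $\alpha>0$ this ratio is a supermartingale, because each factor decreases in $X$. Hence $\operatorname{Reg}(K_2,\alpha)\le1$.

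The logarithm of the ratio has increments
$$\int_{-1/6}^0\rho(a,S)\,da-X/6\le1/6 .$$
For $\alpha\le-1/3$, (3.1) gives $\lambda-\rho(-1/6,S)\le7v/36$ and $\lambda-\rho(\alpha,S)\ge8v/36$. The mean of an increment given $S$ is therefore at least
$$[\rho(-1/6,S)-\rho(\alpha,S)]/6\ge[\lambda-\rho(\alpha,S)]/48 .$$
By Wald's identity, $\operatorname{Reg}(K_2,\alpha)\le48(L+1/6)$ for these $\alpha$.

Take $K'=(K\vee K_1)\wedge K_2$. For $\alpha<0$ use $K'\le\min(K+K_1,K_2)$. For $\alpha>0$ use $m-K'\le\min(m-K,m-K_1)+(m-K_2)$. ////

We next represent each response as the endpoint of a walk. This is a Skorokhod embedding combined with a Doob transform; Lamberton and Rogers (2000) used embeddings to approximate optimal stopping problems. What matters here is that the path carries no information about $\alpha$ beyond its endpoint. The same construction therefore gives both an upper and a lower bound.

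**Proposition 3.1:** Suppose that $|m\int v\,dG-N|\le1$, and let $R$ be a measure on $I$ of mass at most 1.

(i) Every scheduling strategy $\pi$ satisfies $\int\operatorname{Reg}(\pi,\alpha)\,dR\ge\Phi_N((1-2\alpha^+)R)-CL$.

(ii) Some stopping rule $K$ satisfies $\int\operatorname{Reg}(K,\alpha)\,dR\le\Phi_N((1+3\alpha^+)R)+CL$.

**Proof:** We may suppose that $R\ne0$. Round each $\lambda(s)$ to a nearest point of $\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$, and redefine $v$ and $\rho$ accordingly through (3.1). For $\alpha\in I$, each success probability changes by at most $2\varepsilon$. Coupling the responses shows that every regret changes by at most $2n\varepsilon+2n^2\varepsilon\le3$. So we may work in the rounded model. There $V=\sum_{i\le m}v_i$ has mean within 2 of $N$.

*The embedding.* For a subject given arm 1, start a walk at $y=\lambda(S)$. Move it from $y$ to $y\pm\varepsilon$ with probabilities $(1\pm\varepsilon h(y,\alpha))/2$, until it reaches 0 or 1.

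With $H(y)=1+y(e^\alpha-1)$, these probabilities equal $H(y\pm\varepsilon)/(2H(y))$. A path of $k$ steps ending at $x\in\{0,1\}$ thus has probability $2^{-k}H(x)/H(\lambda)$. When $\alpha=0$, the endpoint is 1 with probability $\lambda$. In general, then, it is 1 with probability $\lambda e^\alpha/H(\lambda)=\rho$, and the distribution of the path given its endpoint is free of $\alpha$. We may therefore take the endpoint to be the subject's response. Conversely, the path can be generated from $(S,X)$ by randomization.

Given a procedure, join the increments of these walks in order of treatment. Continue with the walks of fictitious subjects having independent covariates from $G$, and call the resulting process $M$. Let $\mathcal F_0$ be generated by all covariates, all potential responses to arm 2, and the procedure's randomization. By (3.1), $M$ is a perturbed walk. The total duration $T$ of the real subjects' walks is a stopping time.

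*The clock.* Let $V_t$ be the sum of the $v_i$ over all walks that have made a step by time $t$. A step $\Delta M$ from position $y$ changes $y(1-y)$ by $(1-2y)\Delta M-\varepsilon^2$. In each walk, $y(1-y)$ starts at $v_i$ and ends at 0, and at most one walk is unfinished. Summing over the steps up to time $t$ gives
$$|V_t-t|\le\tfrac14+\Big|\sum(1-2y)\Delta M\Big| .$$

Let $A'$ be the event that (2.2) holds for both $u=1$ and $u=1-2y$, and that $|V-N|\le C(\sqrt{NL}+L)$. By Lemma 2.3 and Bernstein's inequality, $P_\alpha(A')\ge1-3/n$. On $A'$, for $t\le N$,
$$|V_t-t|\le\tfrac14+5\sqrt{Lt}+\tfrac43|\alpha|t,\qquad |\alpha|\,|V-N|\le\alpha^2N+CL .$$
By (2.3), it follows that on $A'$, for all $t\le\sigma\wedge N$,
$$|\alpha|\,|V_t-t|\le CL,\qquad|\alpha|\,\big|(V-V_t)-(N-t)\big|\le\alpha^2(N-t)+CL.\tag{3.2}$$

Let $Z$ be the sum of $|\rho-\lambda|$ over the real subjects given the inferior arm, so that the regret is $E_\alpha Z$. By (3.1), each of these subjects contributes between $(1-|\alpha|)|\alpha|v_i$ and $(1+|\alpha|)|\alpha|v_i$. Both $Z$ and the losses compared with it below are at most $n$, so the complement of $A'$ affects expectations by at most a constant.

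*Proof of (i).* Apply Proposition 2.1 with $\mu=(1-2\alpha^+)R$ and $\tau=T\wedge\sigma\wedge N$. The term $\Phi_{N-\tau}(\mu_\tau)$ is bounded as follows.

- If $\tau=N$, it is zero.
- If $\tau=\sigma$, it is at most $N\mu_\sigma\{\alpha:\alpha M_\sigma<0\}$, since one may continue to the end when $M_\sigma>0$ and stop otherwise. By Lemma 2.3, this case contributes at most 1 in expectation.
- If $T<\sigma\wedge N$, it is at most $(N-T)\mu_T(\alpha^+)$.

Hence
$$\Phi_N(\mu)\le\int E_\alpha\big[\alpha^-\tau+(1-2\alpha^+)\alpha^+(N-T)1\{T<\sigma\wedge N\}\big]\,dR+CL.\tag{3.3}$$
If $\alpha<0$, then on $A'$, by (3.2) and (2.3),
$$Z\ge(1-|\alpha|)|\alpha|V_\tau\ge|\alpha|\tau-CL .$$
If $\alpha>0$ and $T<\sigma\wedge N$, then on $A'$,
$$Z\ge(1-\alpha)\alpha(V-V_T)\ge(1-\alpha)^2\alpha(N-T)-CL .$$
Since $(1-\alpha)^2\ge1-2\alpha$, part (i) follows from (3.3).

*Proof of (ii).* Construct $M$ for the procedure that gives arm 1 to everyone in order of arrival. Take $\mu=(1+3\alpha^+)R$ and $\tau=\tau^*\wedge\sigma$. If $\tau=\sigma$ and $M_\sigma>0$, put $K=m$. Otherwise let $K$ be the number of real subjects whose walks have made a step by time $\tau$.

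Up to the end of the $k$th walk, $M_t$ and $\mu_t$ depend only on the first $k$ walks. These can be generated from $(S_i,X_i)$, $i\le k$. Thus $K$ is a randomized stopping rule.

If $\alpha<0$, then on $A'$ the second case in the definition of $K$ applies, and
$$Z\le(1+|\alpha|)|\alpha|V_\tau\le|\alpha|\tau+CL .$$
If $\alpha>0$, then on $A'$ either $K=m$ and $Z=0$, or else $\tau=\tau^*$ and
$$Z\le(1+\alpha)\alpha(V-V_\tau)\le(1+\alpha)^2\alpha(N-\tau)+CL .$$
Since $(1+\alpha)^2\le1+3\alpha$, we obtain
$$\int\operatorname{Reg}(K,\alpha)\,dR\le\int E_\alpha\big[\alpha^-\tau+\alpha^+(N-\tau)1\{\tau=\tau^*\}\big]\,d\mu+CL\le\Psi(\tau)+CL .$$
The last inequality uses the definition of $\tau^*$. Proposition 2.1 completes the proof. ////

**Theorem 3.1:** There is an absolute constant $C$ such that, in the logistic model, the following hold for all $n\ge2$, $R$ and $G$.

(i) $W_n^+-W_n^-\le C\log n$.

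(ii) If $N=\lfloor n\int\lambda(1-\lambda)\,dG\rfloor$ and $G_0$ is degenerate at 0, then
$$|B_n(R,G)-B_{4N}(R,G_0)|\le C\log n .$$

**Proof:** Take $N$ as in (ii). Let $R_I$ be the restriction of $R$ to $I$, and put $\mu=(1-2\alpha^+)R_I$. Then $(1+3\alpha^+)R_I\le(1+15\alpha^+)\mu$.

Regret is nonnegative, so by Proposition 3.1(i) every scheduling strategy has Bayes regret at least $\Phi_N(\mu)-CL$. By Proposition 3.1(ii), Proposition 2.2 and Lemma 3.1, some stopping rule has Bayes regret at most $\Phi_N(\mu)+CL$. This proves (i).

Both bounds also hold, with the same $N$ and $\mu$, for $m=4N$ subjects with covariate distribution $G_0$, because $v(0)=1/4$. This proves (ii). ////

In words, part (ii) says that, up to a logarithmic error, the horizon and the covariate distribution affect the Bayes regret through a single number. A subject with covariate $s$ counts as $4\lambda(s)(1-\lambda(s))$ subjects in a standard bandit whose known arm has success probability $1/2$.

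Because part (i) is uniform in $R$, it has a version with no prior.

**Corollary 3.1:** In the logistic model, for every $G$ and every scheduling strategy $\pi$, there is a stopping rule $K$ such that
$$\operatorname{Reg}(K,\alpha)\le\operatorname{Reg}(\pi,\alpha)+C\log n\quad\text{for all real }\alpha .$$

**Proof:** Let $C_0$ be the constant of Theorem 3.1. The functions $f_K=\operatorname{Reg}(K,\cdot)-\operatorname{Reg}(\pi,\cdot)$ are continuous on $I$. They form a convex set, since stopping rules may be mixed.

Suppose this set missed the open convex set of continuous $f$ with $\max_If<C_0L+1$. The Hahn–Banach and Riesz theorems would give a nonzero separating measure. It is nonnegative, because the open set is closed under subtraction of nonnegative continuous functions. After normalization it is a prior $R$ with $\int f_K\,dR\ge C_0L+1$ for all $K$, contrary to Theorem 3.1(i).

Hence some $K$ has $f_K<C_0L+1$ on $I$. Apply Lemma 3.1 to this $K$. ////

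## 4. The function $\Gamma_n$

We now allow a general $F$ and consider priors on two points $a<0<b$. Put
$$d_a(s)=\lambda(s)-\rho(a,s),\qquad d_b(s)=\rho(b,s)-\lambda(s).$$
Let $\kappa(s)$ be the Kullback–Leibler information $E_a\log(dP_a/dP_b)$ in one response to arm 1 at covariate $s$. A bar denotes an average with respect to $G$.

Part (i) of the next lemma is the change-of-measure argument of Lai and Robbins (1985). Part (ii) buys information at a single covariate value, as the theory of Graves and Lai (1997) suggests.

**Lemma 4.1:**

(i) Suppose a stopping rule $K$ has regret at most $U$ at both $a$ and $b$, where $0<2U\le n\min(\bar d_a,\bar d_b)$. Then
$$\operatorname{Reg}(K,a)\ge\frac{\bar d_a}{\bar\kappa}\Big[\Big(1-\frac{2U}{n\bar d_a}\Big)\log\frac{n\bar d_b}{2U}-\log2\Big].$$

(ii) Suppose $G$ has an atom of mass $g$ at $s^*$. For one response at $s^*$, let $w$ be the largest absolute value of $\log(dP_b/dP_a)$, and let $\beta=E_a(dP_b/dP_a)^{1/2}<1$. For each $u>0$ there is a strategy $\pi$ with
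$$\operatorname{Reg}(\pi,a)\le\frac{d_a(s^*)(u+w)}{\kappa(s^*)}+\frac{\bar d_a}{g(1-\beta)},\qquad
\operatorname{Reg}(\pi,b)\le n\bar d_be^{-u}+\frac{\bar d_b}{g(1-\beta)} .$$

**Proof:** (i) The two regrets are $\bar d_aE_aK$ and $\bar d_bE_b(n-K)$. Hence
$$P_a(K>n/2)\le\frac{2U}{n\bar d_a},\qquad P_b(K\le n/2)\le\frac{2U}{n\bar d_b}.$$
The information in the stopped sample is $\bar\kappa E_aK$. It is at least the information in the indicator of $\{K\le n/2\}$, so
$$\bar\kappa E_aK\ge P_a(K\le n/2)\log\frac1{P_b(K\le n/2)}-\log2 .$$
Substitution gives (i).

(ii) Let $\Lambda_j$ be the log likelihood ratio of $b$ to $a$ from the responses to arm 1 of the first $j$ subjects with covariate $s^*$. Once $\Lambda_j\le-u$, give arm 2 to everyone. Until then, give arm 1 to every subject with covariate $s^*$, and give it to any other subject exactly when the current $\Lambda_j$ is positive.

Under $a$, Wald's identity bounds the expected number of pulls of arm 1 at $s^*$ by $(u+w)/\kappa(s^*)$. Under $b$, $e^{-\Lambda_j}$ is a martingale, so arm 1 is abandoned with probability at most $e^{-u}$. These facts give the first terms.

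By Markov's inequality, $P_a(\Lambda_j>0)$ and $P_b(\Lambda_j\le0)$ are at most $\beta^j$. The expected number of subjects preceded by exactly $j$ arrivals at $s^*$ is at most $1/g$. The sequence $(\Lambda_j)$ is independent of the covariates, and each covariate is independent of the past. Summing over $j$ gives the second terms. ////

**Example 4.1:** We show that the order in Theorem 3.1 cannot be improved, even for fixed two-point distributions $R$ and $G$. Let $F$ be logistic. Let $R$ put mass $q$ at $b$ and $1-q$ at $a$, and let $G$ put mass $g$ at $s^*$ and $1-g$ at $s$.

Apply Lemma 4.1 with $u=\log n$ and $U=\log^2n$. A stopping rule that violates the hypothesis of part (i) has Bayes regret at least $\min(q,1-q)\log^2n$. Therefore
$$\liminf_{n\to\infty}\frac{W_n-W_n^-}{\log n}\ge(1-q)\Big[\frac{\bar d_a}{\bar\kappa}-\frac{d_a(s^*)}{\kappa(s^*)}\Big].$$
Let $q$, $g$ and $b$ decrease to 0, and then let $a\to-\infty$. The right side tends to
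$$\frac{\lambda(s)}{-\log(1-\lambda(s))}-\frac{\lambda(s^*)}{-\log(1-\lambda(s^*))}.$$
This tends to 1 as $s\to-\infty$ and $s^*\to\infty$. Thus $\liminf\Gamma_n(F)/\log n\ge1$.

If instead $G$ is degenerate at $s$, a stopping rule is optimal. The lemma then gives $B_n(R,G)\sim(1-q)[d_a(s)/\kappa(s)]\log n$. For suitable $a$ and $b$ this coefficient varies with $s$, so the order in Theorem 3.1(ii) is also exact. ////

**Theorem 4.1:** Let $F:\mathbb R\to(0,1)$ be differentiable, with $F'>0$.

(i) If $\operatorname{logit}F$ is affine, then $(1-o(1))\log n\le\Gamma_n(F)\le C\log n$.

(ii) Otherwise there is an $\eta>0$, depending on $F$, such that $\eta\sqrt n\le\Gamma_n(F)\le\sqrt n+1$ for all large $n$.

**Proof:** Part (i) follows from Theorem 3.1 and Example 4.1 after a change of location and scale.

For the upper bound in (ii), stop when $Q_k=\sum_{i\le k}(X_i-\lambda(S_i))\le-\sqrt n$. For $\alpha<0$ the regret is at most $\sqrt n+1$, by Wald's identity. For $\alpha>0$ the increments lie in $[-1,1]$ and have mean $\gamma>0$. By Hoeffding's lemma, $e^{-2\gamma Q_k}$ is a supermartingale. The regret is then at most $n\gamma e^{-2\gamma\sqrt n}\le\sqrt n$.

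For the lower bound, choose $s$ and $s^*$ with $\omega(s)<\omega(s^*)$, and let $G$ give each mass $1/2$. Put
$$f=\int F'\,dG,\qquad\omega_0=\frac1f\int F'\omega\,dG<\omega(s^*).$$
Fix a large $z$, put $\delta=z/\sqrt n$, and let $R$ give mass $1/2$ to each of $a=-\delta$ and $b=\delta$. As $n\to\infty$, at both covariate values,
$$d_a\sim d_b\sim\delta F',\qquad\kappa\sim2\delta^2F'\omega .$$
Also $1-\beta\sim\delta^2F'(s^*)\omega(s^*)/2$ and $w\to0$. Lemma 4.1(ii), with $u=2\log z$, gives strategies for which
$$\limsup_{n\to\infty}\ \delta\,[\operatorname{Reg}(\pi,a)+\operatorname{Reg}(\pi,b)]\le\frac{\log z}{\omega(s^*)}+C_F,\tag{4.1}$$
where $C_F$ does not depend on $z$.

Now apply Lemma 4.1(i) with $U=(\log z)^2/\delta$. Both $2U/(n\bar d_a)$ and $2U/(n\bar d_b)$ tend to $x=2(\log z)^2/(z^2f)$. Hence
$$\liminf_{n\to\infty}\ \inf_K\ \delta\,[\operatorname{Reg}(K,a)+\operatorname{Reg}(K,b)]\ge\min\Big\{(\log z)^2,\ \frac{(1-x)\log(1/x)-\log2}{2\omega_0}\Big\}.$$
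As $z\to\infty$, the right side is asymptotic to $(\log z)/\omega_0$. We may therefore fix $z$ so that it exceeds the right side of (4.1) by at least 3. Then $W_n-W_n^-\ge1/\delta=\sqrt n/z$ for all large $n$. ////

## 5. Additional Comments

The stopping rules of Section 3 do use past covariates, since these enter the posterior distribution. What Theorem 3.1 shows to be nearly dispensable is the use of covariates to select subjects for arm 1. Randomization is not needed in that theorem, because for a given prior backward induction yields a nonrandomized rule attaining $W_n^-$.

Clayton (1987, Section 4) also proposes a model in which the arms have different slopes. Theorem 3.1 cannot extend to it. The better arm may then depend on the covariate, and stopping rules can lose a multiple of $n$ even when the parameters are known.

Finally, we have determined the order of $\Gamma_n$ in the logistic model but not its leading constant. The constant $C$ produced by our proof is large, while Example 4.1 gives the lower value 1. We do not know whether $\Gamma_n/\log n\to1$.
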